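\documentclass[12pt]{iopart}
\usepackage{iopams}

\newcommand{\E}{\mathop{\mathrm{E}}\nolimits}
\newcommand{\trace}{\mathop{\mathrm{trace}}\nolimits}
\newcommand{\dvg}{\mathop{\mathrm{div}}\nolimits}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Uniformly optimal measurements in pure state models with a vector parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

Barndorff-Nielsen and Gill (2000) found that a curve of pure spin-half states admits a measurement which is optimal for all parameter values only if it lies on a great circle. For a vector parameter the relevant target is Matsumoto's attainable bound, which depends on numbers $\beta_j\in[0,1]$ measuring the incompatibility of the parameters. We ask when one measurement reaches this bound at almost all parameter values. We treat finite-dimensional pure state models with nonsingular quantum information, under fidelity loss.

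For $q$ parameters, $q+1$ levels and all $\beta_j<1$, we find all such models. They are pieces of a real sphere twisted by quadratic phases. For $q=1$ the twist is trivial and one recovers the great circle.

For the orbit of a state under a compact connected Lie group there is an arithmetical obstruction. Every nonzero $\beta_j$ must equal $(k^2-l^2)/(k^2+l^2)$ for integers $k>l\ge0$, and all these values occur. On a closed analytic surface with nowhere vanishing Berry curvature, one of these numbers must be a critical value of $\beta$. Finally we classify the rotation covariant models for a direction in space which have such a measurement.

\end{abstract}

\maketitle

\section{Introduction}

Barndorff-Nielsen and Gill (2000) pointed out that the measurement with the largest Fisher information usually depends on the parameter which one is trying to estimate. For a curve of pure spin-half states they proved that the dependence can be avoided exactly when the curve is part of a great circle, and for other curves they proposed a two-stage procedure. They also explained that for a vector parameter the quantum information matrix is generally out of reach, so that optimality must refer to a loss function. Their main example was the {\em fidelity loss}, one minus the squared overlap of the true and the estimated state.

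For this loss and any pure state model, Matsumoto (2002) computed the least risk attainable at a given parameter value. It is a function of numbers $\beta_j\in[0,1]$ which compare the Berry curvature with the quantum information; see also Matsumoto (2021), and Li and Liu (2026) for recent work on the pointwise problem. Measurements which are optimal at all parameter values together are known at the two ends of the scale. Models with real state vectors, for which all $\beta_j=0$, have them (Miyazaki and Matsumoto 2022). So does the completely unknown pure state, for which all $\beta_j=1$ (Hayashi 1998, Zhu and Hayashi 2018). Outside our setting there are the Gaussian shift models (Holevo 1982), and the full rank exponential models, which attain the quantum information bound itself (Barndorff-Nielsen, Gill and Jupp 2003). For finite-dimensional pure state models with $0<\beta_j<1$, we know of no earlier example of such a measurement and of no general obstruction.

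Here we investigate how far the great circle theorem extends to these models. Call a model {\em uniformly attainable\/} if some measurement reaches Matsumoto's bound at almost every parameter value. With $q$ parameters, $q+1$ levels and all $\beta_j<1$, the uniformly attainable models turn out to be pieces of explicit twisted spheres. With more levels a new phenomenon appears. In a uniformly attainable model which is the orbit of a compact group, each nonzero $\beta_j$ must be $1$ or the ratio of a leg to the hypotenuse in a right triangle with integer sides. Conversely, every such ratio occurs.

To illustrate, let three spin-half particles indicate an unknown direction by being in a rotated copy of a fixed state, with total spin component $\frac12$ along that direction. This model is uniformly attainable if and only if the probability of total spin $\frac32$ is $0$ or $\frac19$. In the second case $\beta=\frac35$, and a von Neumann measurement with six outcomes is optimal for every direction.

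In Section 2 we derive the conditions for equality in Matsumoto's bound. We also show that if a model is not uniformly attainable, non-adaptive separate measurements miss the bound on average by a margin independent of the sample size. Section 3 treats systems with $q+1$ levels, and the distinction between `almost every' and `every' parameter value. In Section 4 we construct the Pythagorean examples and prove the obstruction, first for orbits and then for closed analytic surfaces with nonvanishing curvature. Section 5 contains the classification of models for a direction.

\section{The attainable bound and conditions for equality}

Let $\rho(\theta)=\ketbra\psi\psi$ be a $C^\infty$ family of pure states on a finite-dimensional Hilbert space $\mathcal H$, with $\theta$ in a connected manifold $\Theta$ of dimension $q$. We may suppose that the states span $\mathcal H$. Near any point choose the unit vector $\psi$ smoothly, and put
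\begin{equation*}
A=-\rmi\braket\psi{\rmd\psi},\qquad a_j=2(\partial_j\psi-\rmi A_j\psi),\qquad
\braket{a_i}{a_j}=I_{ij}+\rmi\Omega_{ij}.
\end{equation*}
The $a_j$ are orthogonal to $\psi$. The real symmetric matrix $I$ is the quantum information, which we assume nonsingular throughout. The real antisymmetric matrix $\Omega$ represents the two-form $2\,\rmd A$, the Berry curvature up to a constant factor. We identify one-forms with the columns of their components.

Let $\beta_1,\dots,\beta_q$ be the moduli of the eigenvalues of $B=\Omega I^{-1}$. They lie in $[0,1]$ because $I+\rmi\Omega\ge0$, and the nonzero ones come in equal pairs. Define $\sigma_j\in[0,1]$ and a linear map $T$ of one-forms by
\begin{equation*}
\beta_j=\frac{2\sigma_j}{1+\sigma_j^2},\qquad T=-B\bigl(\one+\sqrt{\one+B^2}\bigr)^{-1}.
\end{equation*}
The map $T$ is continuous in $\theta$, and smooth where all $\beta_j<1$. In coordinates with $I=\one$ at the point considered, $T$ is antisymmetric, the matrix $S=T^\top T$ has eigenvalues $\sigma_j^2$, and
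\begin{equation}
\Omega=-2T(\one+S)^{-1}.\label{omega}
\end{equation}

Write $F=F(\theta;M)$ for the Fisher information matrix of a measurement $M$, computed over the outcomes of positive density. The risk for fidelity loss is
\begin{equation*}
L(\theta;M)=\trace IF^{-1},
\end{equation*}
taken to be infinite if $F$ is singular. Under the usual regularity conditions, an efficient estimator based on $n$ repetitions of $M$ has mean loss asymptotic to $L/4n$. Matsumoto (2002) proved that
\begin{equation}
\min_M L(\theta;M)=c(\theta)=\sum_{j=1}^q\frac{2}{1+\sqrt{1-\beta_j^2}}=\sum_{j=1}^q(1+\sigma_j^2).
\label{bound}
\end{equation}
We call $M$ {\em optimal at\/} $\theta$ if $L(\theta;M)=c(\theta)$, and {\em uniformly optimal\/} if this holds for almost all $\theta$. For $q=1$, optimality means $F=I$.

Splitting the components of a measurement into parts of rank one cannot decrease $F$, and merging proportional components does not change it. We therefore only consider measurements given by a measure $\mu$ on unit vectors modulo phase, with $\int\ketbra\xi\xi\,\mu(\rmd\xi)=\one$. By an {\em outcome\/} we mean a point $\xi$ of the support of $\mu$. Its {\em amplitude\/} is $f=\braket\xi\psi$. Where $f\ne0$ we have $\braket\xi{a_j}/f=R_j+\rmi J_j$, with
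\begin{equation}
R=\rmd\log|f|^2,\qquad J=2(\rmd\arg f-A),\qquad \rmd J=-\Omega.\label{RJ}
\end{equation}
Thus $R$ is the classical score and $J$ is its analogue for the phase. Neither depends on the choice of phase of $\psi$. Under the distribution $|f|^2\mu$ of the outcome both have mean zero, since $\braket\psi{a_j}=0$. Moreover $F=\E RR^\top$, and
\begin{equation}
I=F+\E JJ^\top+\Re N,\qquad \Omega=\E(RJ^\top-JR^\top)+\Im N.\label{gram}
\end{equation}
Here $N_{ij}=\int_{\{f=0\}}\braket{a_i}\xi\braket\xi{a_j}\,\mu(\rmd\xi)$ is a nonnegative Hermitian matrix.

We need the cases of equality in \eref{bound}, so we rederive Matsumoto's lower bound in a form which displays them. Take coordinates with $I=\one$ at $\theta$. Let $P$ be the projector onto an eigenspace of $S$, with eigenvalue $\sigma^2$ and dimension $e$. It commutes with $T$. By \eref{omega} and \eref{gram},
\begin{eqnarray*}
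\E|PJ|^2=e-\trace PF-\trace PN,\\
2\E J^\top PTR=\trace PT(\Omega-\Im N)=\frac{2e\sigma^2}{1+\sigma^2}+\rmi\trace PTN,
\end{eqnarray*}
while $\E|PTR|^2=\sigma^2\trace PF$. Hence
\begin{equation*}
\fl\qquad \E|P(J-TR)|^2+\trace P(\one+\rmi T)N
=(1-\sigma^2)\Bigl(\frac e{1+\sigma^2}-\trace PF\Bigr).
\end{equation*}
If $\sigma<1$, then $\one+\rmi T$ is positive definite on the range of $P$. Therefore
\begin{equation}
\trace PF\le e/(1+\sigma^2),\label{block}
\end{equation}
and equality forces $PNP=0$ and $P(J-TR)=0$ almost surely.

The same conclusion holds if $\sigma=1$. On the range of $P$ the Gram matrix of the $a_j$ is then $\one-\rmi T$, and $(\one-\rmi T)(\one+\rmi T)P=0$. So the column of vectors $P(\one-\rmi T)a$ vanishes. This gives $PJ=PTR$ for every outcome with $f\neq0$, and thus $2\trace PF=e-\trace PN$.

Put $F_*=(\one+S)^{-1}$, so that $\trace F_*^{-1}=c$. By \eref{block}, $\trace F_*^{-2}F\le c$. For nonsingular $F$ we obtain, in the Hilbert-Schmidt norm,
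\begin{equation*}
\|F^{-1/2}-F^{1/2}F_*^{-1}\|^2=L-2c+\trace F_*^{-2}F\le L-c.
\end{equation*}
So $M$ is optimal at $\theta$ if and only if $F=F_*$, and optimality implies
\begin{equation}
N=0,\qquad J=TR\quad\mbox{almost surely}.\label{cond}
\end{equation}
For $q=1$ we have $T=0$, and these are the equality conditions of Barndorff-Nielsen and Gill.

There are two useful converses. Firstly, {\em if all $\beta_j<1$ then \eref{cond} implies optimality}. Indeed \eref{gram} becomes $\one=F+TFT^\top$, and since $\|T\|<1$ the only solution is $F_*$. Secondly, {\em $M$ is optimal at $\theta$ if there is a real matrix $T'$ such that}
\begin{equation}
\fl\qquad N=0,\qquad J=T'R,\qquad T'F\ \mbox{is antisymmetric},\qquad T'FT'^\top\le F,
\label{suff}
\end{equation}
{\em and then $T'=T$}. For \eref{gram} gives $I\le2F$, so we can take coordinates with $F=\one$. In these coordinates $T'$ is an antisymmetric contraction, $I=\one+T'^\top T'$ and $\Omega=-2T'$. The singular values of $T'$ are therefore the $\sigma_j$, and $L=\trace I=c$. Comparison with \eref{cond} gives $T'=T$.

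Now suppose that $M$ is uniformly optimal. Multiplying the second condition in \eref{cond} by $|f|^2$, we get
\begin{equation}
\Im\bigl(\bar f\braket\xi a\bigr)=T\,\Re\bigl(\bar f\braket\xi a\bigr).\label{key}
\end{equation}
Both sides are continuous in $(\theta,\xi)$ and vanish where $f=0$. So \eref{key} holds for {\em every\/} outcome and {\em every\/} $\theta$. Our necessary conditions all come from reading it as a differential equation for the amplitude.

Before doing so we show that failure of uniform attainability has a definite cost. Fix a prior distribution $\pi$ with positive density, and let
\begin{equation*}
\delta=\inf_M\int\bigl(L(\theta;M)-c(\theta)\bigr)\,\pi(\rmd\theta).
\end{equation*}
This infimum is attained. The measures $\mu$ form a weakly compact set, so a minimizing sequence has a subsequence converging to some $\mu$. The integrand $|f|^2RR^\top$ of $F$, set to zero where $f=0$, is bounded in norm by $\sum_j|\braket\xi{a_j}|^2$. It is continuous in $\xi$ except where $f=0$ and $\rmd f\ne0$. For each $\xi$ this exception occurs on a null set of $\theta$. By Fubini's theorem, for almost all $\theta$ it occurs on a $\mu$-null set of $\xi$. Thus the Fisher information matrices converge almost everywhere, and Fatou's lemma shows that $\mu$ is a minimizer.

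Consequently {\em $\delta>0$ unless the model is uniformly attainable}. If $n$ copies are measured separately, by measurements chosen in advance, the information per copy is that of a random mixture of those measurements. The risk computed from it therefore exceeds $c$ on average by at least $\delta$, whatever $n$ is. A two-stage procedure is designed to remove just this excess (Barndorff-Nielsen and Gill 2000, Gill and Massar 2000).

\section{Uniform attainability with the least number of levels}

If all $\beta_j<1$, the vectors $\psi,a_1,\dots,a_q$ are linearly independent, so $\dim\mathcal H\ge q+1$. A curve of spin-half states is the first case of equality. We now solve the case of equality for every $q$.

\begin{theorem}
Suppose that $\dim\mathcal H=q+1$ and that $\beta_j(\theta)<1$ for all $j$ and $\theta$. The model is uniformly attainable if and only if there are an orthonormal basis $\ket0,\dots,\ket q$ and a constant real antisymmetric matrix $C$ such that near each point, up to a phase,
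\begin{equation}
\psi=\sum_{x=0}^q y_x\exp\Bigl(\rmi\sum_{z=0}^q C_{xz}y_z^2\Bigr)\ket x,\qquad
\|2QDCDQ\|<1.\label{twist}
\end{equation}
Here $\theta\mapsto y$ is a local diffeomorphism into the unit sphere of $\mathbb R^{q+1}$, $D=\mathrm{diag}(y)$, $Q=\one-yy^\top$, and the norm is the operator norm. Measurement in this basis is optimal wherever all $y_x\ne0$.
\end{theorem}

Consider first a model given by the formula in \eref{twist}, at a point where all $y_x\ne0$. The basis measurement has probabilities $\eta_x=y_x^2$, and $N=0$. Its scores $R_j(x)=\partial_j\eta_x/\eta_x$ span the functions of $x$ with mean zero. The function $J_j$ is $2CD^2R_j$ minus its mean. Multiplication by $D$ maps the functions with mean zero isometrically onto $y^\perp$, and
\begin{equation}
DJ_j=(2QDCDQ)\,DR_j.\label{K}
\end{equation}
The matrix in brackets is antisymmetric. If its norm is less than one, then \eref{suff} holds. This proves sufficiency.

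For necessity we first replace a uniformly optimal measurement by a von Neumann measurement. Form the column of vectors $b=(\one+\rmi T)^{-1}a$. In coordinates with $I=\one$, equation \eref{omega} gives $\one+\rmi\Omega=(\one-\rmi T)^2(\one+S)^{-1}$. Hence the Gram matrix of $b$ is $(\one+S)^{-1}$, and $\psi,b_1,\dots,b_q$ is a basis of $\mathcal H$ with real inner products. Let $\Gamma_\theta$ be the antiunitary involution which fixes these vectors. It depends smoothly on $\theta$, and a change of phase of $\psi$ only multiplies it by a scalar.

Equation \eref{key} says that every $\bar f\braket\xi{b_j}$ is real. Where $f\ne0$, this means that $\Gamma_\theta\xi$ is proportional to $\xi$. No amplitude vanishes on an open set, since $\xi$ would then be orthogonal to $\psi$ and to all $a_j$. By continuity, $\Gamma_\theta\xi$ is proportional to $\xi$ for all outcomes and all $\theta$.

Fix $\theta_0$, and choose the phases of the outcomes so that $\Gamma_{\theta_0}\xi=\xi$. Every outcome is an eigenvector of all the unitary operators $\Gamma_\theta\Gamma_{\theta_0}$. Group together the outcomes whose eigenvalues agree for all $\theta$. Different groups are orthogonal, and together they span $\mathcal H$. The Gram-Schmidt process within each group uses only real coefficients. It yields a fixed orthonormal basis such that
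\begin{equation*}
\Gamma_\theta\ket x=\rme^{2\rmi\phi_x(\theta)}\ket x,
\end{equation*}
with $\phi_x$ locally smooth and defined modulo $\pi$.

Since $\Gamma_\theta$ fixes $\psi$, we have $\braket x\psi=y_x\rme^{\rmi\phi_x}$ with $y_x$ real and smooth. Likewise $\braket x{b_j}$ is a real multiple of $\rme^{\rmi\phi_x}$. Thus each $\ket x$ satisfies \eref{key}. On the dense open set where all $y_x\ne0$, the basis measurement satisfies \eref{cond} and is optimal. There $4\sum_x\rmd y_x\otimes\rmd y_x=F_*$. This identity extends by continuity to all $\theta$, so $y$ is a local diffeomorphism into the sphere.

It remains to find the phases. Choose the phase of $\psi$ so that $\phi_0=0$. Where all $y_x\ne0$, use $\eta_1,\dots,\eta_q$ as coordinates. By optimality the tensor
\begin{equation*}
2\sum_{x=1}^q\rmd\phi_x\otimes\rmd\eta_x=\E JR^\top=TF_*
\end{equation*}
is antisymmetric. In other words $\partial\phi_x/\partial\eta_z=-\partial\phi_z/\partial\eta_x$, which is Killing's equation for an infinitesimal Euclidean motion. The array $\partial^2\phi_x/\partial\eta_z\partial\eta_v$ is antisymmetric in $x,z$ and symmetric in $z,v$, so it vanishes. Locally, then, $\phi_x=\gamma_x+\sum_{z\ge1}C_{xz}y_z^2$ with $C$ antisymmetric.

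The constants do not change across the walls $y_x=0$. Indeed, the walls cut a small spherical cap about any of their points into finitely many connected pieces, each having that point in its closure. The polynomials representing $\phi_x$ on these pieces have the same Taylor series on the sphere at that point, so they coincide. As $\Theta$ is connected, $C$ is constant, and so is $\gamma_x$ modulo $\pi$. Absorb the $\gamma_x$ into the basis and the signs into $y$, and give $C$ a zeroth row and column of zeros. Finally, comparison of \eref{K} with $J=TR$ shows that $\|2QDCDQ\|=\max_j\sigma_j<1$, first off the walls and then by continuity everywhere. This proves Theorem 1.

We see that at most $q(q-1)/2$ constants are needed to describe the twist. For $q=1$ there are none, and \eref{twist} is a great circle. For $q=2$ we obtain the three-level models
\begin{equation}
\psi=\bigl(y_0,\ y_1\rme^{\rmi\tau y_2^2},\ y_2\rme^{-\rmi\tau y_1^2}\bigr)^\top,\qquad
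\sigma=2|\tau y_0y_1y_2|.\label{qutrit}
\end{equation}
For $0<|\tau|<3\sqrt3/2$ the whole sphere is allowed. Off the walls the two parameters are incompatible, and yet one fixed basis is optimal.

On the walls the basis measurement violates the condition $N=0$. Barndorff-Nielsen and Gill met the same singularity on the great circle. There it can be removed by measuring the spin in a uniformly random direction in the plane of the circle. In \eref{qutrit} it cannot be removed, because $\Omega$ vanishes on the walls but not identically. This follows from a fact which holds for any number of levels.

\begin{theorem}
If one measurement is optimal at every point of $\Theta$, then the matrix $\Omega$ is zero either everywhere or nowhere.
\end{theorem}

We adapt the classical proof that a Killing field is determined by its value and first derivatives at one point. Suppose $\Omega(\theta_0)=0$, so that $T$ is smooth near $\theta_0$. By optimality at $\theta_0$, the covariance matrix of $R$ is nonsingular there. Hence there are $q+1$ outcomes with nonzero amplitudes $f_0,\dots,f_q$ and affinely independent scores at $\theta_0$. The functions $u_j=\log|f_j/f_0|^2$ are local coordinates, and $v_j=2\arg(f_j/f_0)$ satisfies $\rmd v_j=T\rmd u_j$ by \eref{key}.

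Let $V_j$ be the gradient of $u_j$ in the metric $I$. The matrix $G_{ij}=V_iv_j$ is antisymmetric. The quantities
\begin{equation*}
W_{hij}=V_hG_{ij}-V_iG_{hj}=[V_h,V_i]v_j
\end{equation*}
are linear combinations of entries of $G$ with smooth coefficients, since the $V_j$ form a frame. By antisymmetry, $2V_hG_{ij}=W_{hij}-W_{ijh}+W_{jhi}$. So $G$ satisfies a homogeneous linear differential equation along every curve through $\theta_0$. It vanishes at $\theta_0$, and hence nearby. The zero set of $\Omega$ is thus open as well as closed, which proves Theorem 2.

\section{Covariant models and closed surfaces}

Call a number {\em Pythagorean\/} if it has the form
\begin{equation}
\beta=\frac{k^2-l^2}{k^2+l^2},\qquad k>l\ge0\ \mbox{integers}.\label{pyth}
\end{equation}
The corresponding $\sigma$ is $(k-l)/(k+l)$. So $\beta\in(0,1]$ is Pythagorean exactly when $\sigma$ is rational. By a {\em covariant model\/} we mean the orbit of a pure state under a finite-dimensional unitary representation of a compact connected Lie group. Such a model is real analytic, and its $\beta_j$ are constant.

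\begin{theorem}
In a uniformly attainable covariant model, every nonzero $\beta_j$ is Pythagorean. Conversely, every finite list consisting of zeros and of equal pairs of Pythagorean numbers is the list $(\beta_j)$ of a covariant model with a measurement which is optimal at every point.
\end{theorem}

Passing from $\rho$ to $\rho^{\otimes n}$ multiplies $I$ and $\Omega$ by $n$ and leaves the $\beta_j$ unchanged. So a single nonzero $\beta_j$ which is not Pythagorean also excludes uniformly optimal {\em joint\/} measurements, on any number of copies.

We begin with the examples. Given $k>l\ge0$ and a unit vector $\zeta\in\mathbb C^2$, define a normalized function on the unit sphere $S^3$ of $\mathbb C^2$ by
\begin{equation}
\psi_\zeta(x)=\mbox{constant}\times\braket x\zeta^{k}\,\overline{\braket x\zeta}^{\,l}.\label{kl}
\end{equation}
These functions span a finite-dimensional subspace of $L^2(S^3)$. The states form an orbit of $SU(2)$, parametrized by $\zeta$ modulo phase. Measure $x$, so that the amplitudes are the values \eref{kl}. We have $N=0$, since the $x$ orthogonal to $\zeta$ form a null set.

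Write $\zeta=(1,z)/\sqrt{1+|z|^2}$, and let $*$ be the rotation of one-forms given by $*\rmd z=-\rmi\,\rmd z$ and $*\rmd\bar z=\rmi\,\rmd\bar z$. The function $g=\bar x_1+\bar x_2z$ is holomorphic, so $2\,\rmd\arg g=*\rmd\log|g|^2$. Apart from terms which do not depend on $x$, we have $R=(k+l)\,\rmd\log|g|^2$ and $J=2(k-l)\,\rmd\arg g$. Since $R$ and $J$ have mean zero,
\begin{equation*}
J=\frac{k-l}{k+l}\,{*R}.
\end{equation*}
By rotation invariance $F$ is a positive multiple of the round metric. Thus \eref{suff} holds at every point, and $\beta$ is given by \eref{pyth}. Now take tensor products of such models and of great circles, each factor with its own parameters, and measure the factors separately. Then $I$, $\Omega$ and $F$ are block diagonal, and the second half of Theorem 3 follows.

The obstruction comes from the zeros of the amplitudes. Consider any real analytic model with a uniformly optimal measurement, and an outcome with amplitude $f$. Since the states span $\mathcal H$, $f$ does not vanish on any open set. Near a given point, extend $f$ and $\bar f$ to holomorphic functions $f$ and $\tilde f$ of the complexified coordinates. Equation \eref{key} reads
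\begin{equation}
\fl\qquad X=\rmi TY,\qquad X=\tilde f\,\rmd f-f\,\rmd\tilde f-2\rmi Af\tilde f,\qquad Y=\rmd(f\tilde f).
\label{XY}
\end{equation}
Germs of holomorphic functions at a point form a unique factorization domain (Gunning and Rossi 1965, chapter II). Let $\chi$ be an irreducible factor of $f\tilde f$. Write $f=\chi^kg$ and $\tilde f=\chi^lg'$, where $\chi$ does not divide $gg'$. Then, modulo $\chi$,
\begin{equation}
\fl\qquad X/\chi^{k+l-1}\equiv(k-l)gg'\,\rmd\chi,\qquad Y/\chi^{k+l-1}\equiv(k+l)gg'\,\rmd\chi.
\label{residue}
\end{equation}

In a covariant model, $T$ and the spectral projectors of $-T^2$ are polynomials in $B$ with constant coefficients. They are therefore analytic and invariant under the group. Since $\chi$ is prime, \eref{XY} and \eref{residue} give
\begin{equation*}
\rmi T\,\rmd\chi\equiv\frac{k-l}{k+l}\,\rmd\chi\pmod\chi.
\end{equation*}
Suppose that some $\sigma=\sigma_j$ is irrational. Let $P$ be the spectral projector of $-T^2$ for the eigenvalue $\sigma^2$, and $e$ its rank. Apply the congruence twice and then apply $P$. As $\sigma^2\ne(k-l)^2/(k+l)^2$, we find that $P\rmd\chi$ is divisible by $\chi$. Put $u=\log|f|^2$. Locally $\rmd u$ is a holomorphic form plus a linear combination of the forms $\rmd\chi/\chi$. Hence $P\rmd u$ extends analytically across the zeros of $f$, to the whole of $\Theta$.

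Identify one-forms and vector fields by means of the metric $I$, and put $K=PT$. Where $f\ne0$ we have $J=T\rmd u$, so $KJ=-\sigma^2P\rmd u$. On the other hand $K$ is antisymmetric, so in an orthonormal frame
\begin{equation*}
\dvg(KJ)=\frac12\sum_{i,j}K_{ij}(\rmd J)_{ij}+\sum_{i,j}(\nabla_iK_{ij})J_j.
\end{equation*}
Inserting $\rmd J=-\Omega$ and \eref{omega}, we arrive at
\begin{equation}
-\sigma^2\dvg(P\rmd u)=\frac{e\sigma^2}{1+\sigma^2}+Vu,\label{div}
\end{equation}
where $V$ is an invariant vector field. The divergence of $V$ is constant, and hence zero since $\Theta$ is compact.

The left side of \eref{div} is smooth on $\Theta$ and has integral zero. It follows that $Vu$, which is defined almost everywhere, is bounded. For $\epsilon>0$,
\begin{equation*}
\int\frac{|f|^2}{|f|^2+\epsilon}\,Vu=\int V\log(|f|^2+\epsilon)=0,
\end{equation*}
so $\int Vu=0$ by dominated convergence. Integration of \eref{div} now gives $e\sigma^2=0$, which is absurd. This completes the proof of Theorem 3.

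Finite dimension is essential here. In \eref{kl} one may use $\braket x\zeta\,|\braket x\zeta|^{2l}$ with any real $l>0$. This gives a continuously differentiable model in $L^2(S^3)$, and the same calculation verifies \eref{suff} with $\sigma=1/(1+2l)$.

For two parameters we can dispense with symmetry. Let $\Theta$ be a closed surface, that is, compact and without boundary, and write $\beta=\beta_1=\beta_2$. If $\Omega$ vanishes nowhere, orient $\Theta$ so that $\Omega>0$, and put $\nu=(4\pi)^{-1}\int\Omega$. This is the Chern number of the model. For an analytic model, the metric $I$ has analytic, positively oriented isothermal coordinates $z$ near every point.

\begin{theorem}
Consider a real analytic model on a closed surface, with $\Omega$ nowhere zero, and a uniformly optimal measurement of rank one.
\begin{enumerate}
\item The amplitude of each outcome has a finite, nonempty set of zeros. In an isothermal coordinate centred at a zero, it is $z^k\bar z^l$ times a nonvanishing analytic function, with $k>l\ge0$. The sum of $k-l$ over its zeros is $\nu$.
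\item Each such zero is a critical point of $\beta$, at which $\beta$ has the value \eref{pyth}.
\item If there are infinitely many outcomes, then $\beta$ is constant.
\end{enumerate}
\end{theorem}

In an isothermal coordinate $T=\sigma*$. Write $\tilde z$ for the complexification of $\bar z$. At real points, the components of \eref{XY} are $X_z=\sigma Y_z$ and $X_{\tilde z}=-\sigma Y_{\tilde z}$. We do not know that $\sigma$ is analytic where $\beta=1$, so we eliminate it:
\begin{equation*}
\beta(X_z^2+Y_z^2)=2X_zY_z,\qquad
\beta(X_{\tilde z}^2+Y_{\tilde z}^2)=-2X_{\tilde z}Y_{\tilde z}.
\end{equation*}
These are identities between analytic functions. With \eref{residue} they give, modulo $\chi$,
\begin{equation}
\fl\qquad\Bigl(\beta-\frac{k^2-l^2}{k^2+l^2}\Bigr)(\partial_z\chi)^2\equiv0,\qquad
\Bigl(\beta+\frac{k^2-l^2}{k^2+l^2}\Bigr)(\partial_{\tilde z}\chi)^2\equiv0.\label{two}
\end{equation}
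The two factors containing $\beta$ cannot both vanish at the origin, since $\beta>0$. So $\chi$ divides one of its own partial derivatives. If $\partial_z\chi$ is a multiple of $\chi$, integration in $z$ shows that $\chi$ is a unit times a function of $\tilde z$. Being irreducible, it is a unit times $\tilde z$. In the other case it is a unit times $z$.

Hence $f$ is a unit times $z^k\tilde z^l$, and $\tilde f$ is a unit times $z^l\tilde z^k$. Taking $\chi=z$ in \eref{two}, we see that $\beta$ is identically equal to the number \eref{pyth} on the complex line $z=0$. In particular $k>l$, and $\partial_{\tilde z}\beta=0$ at the origin. As $\beta$ is real, this proves (ii). The zeros of $f$ are isolated and so finite in number. Applying Stokes' theorem to $\rmd J=-\Omega$ outside small discs about them gives $\int\Omega=4\pi\sum(k-l)$. This proves (i).

For (iii), we first note that {\em two solutions of \eref{key} with the same zeros and the same exponents $(k,l)$ are proportional}. Their ratio is a smooth function on $\Theta$ without zeros. Let $u$ be the logarithm of its squared modulus. The form $\sigma{*\rmd u}$ is twice the differential of its argument, so it is closed. Hence $\int\sigma\,\rmd u\wedge*\rmd u=0$, and both the modulus and the argument are constant.

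At a given point there are only finitely many possible pairs $(k,l)$, since $k-l\le\nu$ and $(k-l)/(k+l)=\sigma$. Infinitely many outcomes must therefore have infinitely many zeros between them. As $\sigma$ is bounded away from zero, only finitely many pairs $(k,l)$ occur in all. So $\beta$ takes one value $\beta_0$ at a convergent sequence of distinct zeros $z_n$. On a polydisc about their limit, the holomorphic extension of $\beta$ equals $\beta_0$ on each of the lines $z=z_n$ with $n$ large. It is therefore constant, and Theorem 4 is proved.

For example, if $\nu=1$, then $\beta$ must have a critical value in the sequence
\begin{equation*}
1,\quad\frac35,\quad\frac5{13},\quad\frac7{25},\quad\frac9{41},\quad\dots.
\end{equation*}
All these values are realized by \eref{kl} with $k=l+1$. The first belongs to the completely unknown spin-half state. A closed analytic surface with $\nu=1$ and $\frac35<\beta<1$ throughout is never uniformly attainable, however large the finite number of levels.

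\section{Estimation of a direction}

Suppose a direction in space is indicated by rotating a fixed state which has spin component $m$ along the third axis. Such models were studied for a single transmission by Gisin and Popescu (1999), Bagan \etal (2000), and Peres and Scudo (2001). After restriction to the span of the states they have the form
\begin{equation}
\psi(U)=\bigoplus_{j\ge|m|}\sqrt{w_j}\;\mathcal D^j(U)\ket{j,m},\qquad U\in SU(2),\label{dir}
\end{equation}
where $\mathcal D^j$ is the spin $j$ representation and $w$ is a probability distribution with finite support. For $m=0$ the state vectors are real in a suitable basis, a case covered by Miyazaki and Matsumoto (2022). Reversing the direction changes the sign of $m$, so we take $m>0$.

Identify $U$ with its first column $\zeta\in S^3$. Amplitudes are then functions on $S^3$ satisfying $f(\rme^{\rmi\alpha}\zeta)=\rme^{2\rmi m\alpha}f(\zeta)$. Let $\Pi_j$ be the projector of $L^2(S^3)$, with normalized measure, onto the spherical harmonics of degree $2j$. We call the distribution $w_j(f)=\|\Pi_jf\|^2/\|f\|^2$ the {\em spectrum\/} of $f$.

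\begin{theorem}
The model \eref{dir} with $m>0$ is uniformly attainable if and only if there are coprime integers $k>l\ge0$ and an integer $n$ with $n(k-l)=2m$ such that $w$ is a convex combination of spectra of functions $h^k\bar h^l$, with each $h$ a homogeneous polynomial of degree $n$ in $\zeta_1,\zeta_2$. In that case some measurement is optimal at every point.
\end{theorem}

Let $A_1=-\rmi\braket\zeta{\rmd\zeta}$. The mean spin of the fixed state is $(0,0,m)$, so $A=2mA_1$. The quantum information is four times the variance of a transverse spin component, multiplied by the round metric. Hence $z=\zeta_2/\zeta_1$ is a positively oriented isothermal coordinate, and
\begin{equation*}
\nu=2m,\qquad\beta=\frac{m}{\sum_jw_j\,j(j+1)-m^2}.
\end{equation*}
A homogeneous polynomial $h$ of degree $n$ is a product of $n$ amplitudes of the spin-half model. In that model $a_2=\rmi a_1$, so that $J=*R$ for every amplitude. Thus $2(\rmd\arg h-nA_1)=*\rmd\log|h|^2$. If $n(k-l)=2m$, the forms \eref{RJ} computed from $f=h^k\bar h^l$ therefore satisfy
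\begin{equation}
J=\frac{k-l}{k+l}\,{*R}.\label{hk}
\end{equation}
We also need Schur's orthogonality relations. If $f=\braket\xi\psi$ and $\xi$ has components $\xi_j$, they give
\begin{equation}
\|\Pi_jf\|^2=\frac{w_j\|\xi_j\|^2}{2j+1}.\label{schur}
\end{equation}

Suppose there is a uniformly optimal measurement. By Theorem 4, $\beta$ has the form \eref{pyth}, where we may take $k$ and $l$ coprime. At each zero of the amplitude $f$ of an outcome, the exponents are an integer multiple of $(k,l)$. These multiples add up to $n=2m/(k-l)$. Choose $h$ of degree $n$ with the same zeros, and with these multiples as multiplicities. By \eref{hk} and the uniqueness noted in Section 4, $f$ is proportional to $h^k\bar h^l$. Since $\int\|\xi_j\|^2\mu(\rmd\xi)=2j+1$, integration of \eref{schur} gives
\begin{equation*}
w_j=\int w_j(f)\,\|f\|^2\,\mu(\rmd\xi).
\end{equation*}
So $w$ is a mixture of the stated spectra. These lie in a finite-dimensional space, so the mixture may be taken finite.

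Conversely, let $w=\sum_r\lambda_rw(f_r)$ with $\lambda_r>0$, where the $f_r$ are functions of the stated kind with norm one. The spectrum of each $f_r$ is supported within that of $w$. By the Peter-Weyl theorem, $f_r=\braket{\xi_r}\psi$ for some vector $\xi_r$. By \eref{schur} and Schur's lemma,
\begin{equation*}
\sum_r\lambda_r\int\mathcal D(U)\ketbra{\xi_r}{\xi_r}\mathcal D(U)^*\,\rmd U=\one,
\end{equation*}
where $\mathcal D=\bigoplus\mathcal D^j$. This defines a measurement whose amplitudes are rotations of the $f_r$, so they satisfy \eref{hk}. We have $N=0$, and $F$ is rotation invariant. Hence \eref{suff} holds at every point, which proves Theorem 5.

For $m=\frac12$ the answer is a discrete list. Here $n=1$ and $k=l+1$, and after a rotation $h^k\bar h^l$ is proportional to $\zeta_1t^l$, where $t=|\zeta_1|^2$ is uniformly distributed on $[0,1]$. Its component of spin $r+\frac12$ is a multiple of $\zeta_1p_r(t)$, where $p_r$ is the Jacobi polynomial defined by
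\begin{equation*}
tp_r(t)=\frac1{r!}\frac{\rmd^r}{\rmd t^r}\bigl(t^{r+1}(t-1)^r\bigr),\qquad
\int_0^1tp_r^2\,\rmd t=\frac1{2r+2}.
\end{equation*}
Evaluating $\int_0^1t^{l+1}p_r\,\rmd t$ by parts, we find exactly one uniformly attainable model for each $l=0,1,2,\dots$, namely
\begin{equation*}
\fl\qquad w_{r+1/2}=4(l+1)(r+1)\left(\frac{l!\,(l+1)!}{(l-r)!\,(l+r+2)!}\right)^2,\qquad r=0,\dots,l.
\end{equation*}
The first three distributions are $(1)$, $(\frac89,\frac19)$ and $(\frac34,\frac6{25},\frac1{100})$, with $\beta=1$, $\frac35$ and $\frac5{13}$.

For three spin-half particles only $j=\frac12$ and $j=\frac32$ are available, so $w_{3/2}$ must be $0$ or $\frac19$. Two parallel spins and one antiparallel spin have $w_{3/2}=\frac13$, and are thus subject to the positive margin $\delta$ of Section 2.

When $w_{3/2}=\frac19$ the optimal measurement can be made finite by means of a design, as Zhu and Hayashi (2018) did for parallel spins. The components of the measurement constructed above are labelled by unit vectors $\vec x\in\mathbb R^3$. They are polynomials of degree at most three in $\vec x$, since only spins up to $\frac32$ occur. If $\vec u$ is the true direction, the density of $\vec x$ is proportional to $(1+\vec x\cdot\vec u)^3$. The integrand of $F$ is proportional to $(1+\vec x\cdot\vec u)(\vec x\cdot\rmd\vec u)^2$, which is again cubic. Cubic polynomials have the same average over the vertices of a regular octahedron as over the sphere. The six vertices therefore give a measurement with the same $F$ at every point. Its six components have rank one and add up to the identity in dimension six, so they are orthogonal projectors. This von Neumann measurement attains $c=\frac{20}9$ for every direction.

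In summary, for fidelity loss the great circle theorem extends to $q$ parameters on $q+1$ levels with all $\beta_j<1$, at the price of a quadratic twist. With more levels, covariant models can be uniformly attainable at intermediate degrees of incompatibility, but only at the Pythagorean ones. Theorem 4 leaves one case undecided: we do not know whether a closed analytic surface with nonconstant, nowhere vanishing $\beta$ can have a uniformly optimal measurement with finitely many outcomes. We have not estimated the size of $\delta$, and we have not treated mixed states or other loss functions.

\section*{References}

\begin{harvard}

\item[] Bagan E, Baig M, Brey A, Mu\~noz-Tapia R and Tarrach R 2000 Optimal strategies for sending information through a quantum channel {\it Phys.\ Rev.\ Lett.} {\bf 85} 5230

\item[] Barndorff-Nielsen O E and Gill R D 2000 Fisher information in quantum statistics {\it J.\ Phys.\ A: Math.\ Gen.} {\bf 33} 4481

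\item[] Barndorff-Nielsen O E, Gill R D and Jupp P E 2003 On quantum statistical inference {\it J.\ R.\ Statist.\ Soc.\ B} {\bf 65} 775; {\tt quant-ph/0307191}

\item[] Gill R D and Massar S 2000 State estimation for large ensembles {\it Phys.\ Rev.\ A} {\bf 61} 042312

\item[] Gisin N and Popescu S 1999 Spin flips and quantum information for antiparallel spins {\it Phys.\ Rev.\ Lett.} {\bf 83} 432

\item[] Gunning R C and Rossi H 1965 {\it Analytic Functions of Several Complex Variables} (Englewood Cliffs: Prentice-Hall)

\item[] Hayashi M 1998 Asymptotic estimation theory for a finite-dimensional pure state model {\it J.\ Phys.\ A: Math.\ Gen.} {\bf 31} 4633

\item[] Holevo A S 1982 {\it Probabilistic and Statistical Aspects of Quantum Theory} (Amsterdam: North-Holland)

\item[] Li W and Liu J 2026 The exact information cost of randomized measurements in quantum metrology {\tt arXiv:2611.00599}

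\item[] Matsumoto K 2002 A new approach to the Cram\'er-Rao-type bound of the pure-state model {\it J.\ Phys.\ A: Math.\ Gen.} {\bf 35} 3111; {\tt quant-ph/9711008}

\item[] Matsumoto K 2021 A geometrical approach to quantum estimation theory {\tt arXiv:2111.09667}

\item[] Miyazaki J and Matsumoto K 2022 Imaginarity-free quantum multiparameter estimation {\it Quantum} {\bf 6} 665; {\tt arXiv:2010.15465}

\item[] Peres A and Scudo P F 2001 Entangled quantum states as direction indicators {\it Phys.\ Rev.\ Lett.} {\bf 86} 4160

\item[] Zhu H and Hayashi M 2018 Universally Fisher-symmetric informationally complete measurements {\it Phys.\ Rev.\ Lett.} {\bf 120} 030404; {\tt arXiv:1709.06112}

\end{harvard}

\end{document}
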